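# Structured extensions of linearizations from matrix polynomials to rational matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational matrix is commonly linearized by bordering a linearization of its polynomial part with a realization of its strictly proper part. We ask which linearizations can be bordered, and when the border can preserve structure. We treat all *templates*: $m\times m$ block pencils, affine in the coefficients of a polynomial of degree $m\ge 2$, that are generically linearizations in every block size. To a template we attach a scalar polynomial $v$ and two spaces of scalar polynomials. The constant borders that always yield Rosenbrock strong linearizations correspond bijectively to the factorizations $v=ab$ with factors in these spaces. Symmetric borders are square roots of $v$, and Hermitian borders are spectral factors of $v$.

We then allow arbitrary borders. For generic Hermitian data, a Hermitian border exists exactly when $v$ has one sign at the real eigenvalues of the polynomial part. For generic symmetric $n\times n$ data with $mn\ge5$, a symmetric border is given by a rational formula if $v$ is a square, and by no formula in radicals otherwise. These results show that a parity restriction found by Das and Alam for Fiedler-like pencils is intrinsic. Finally, every real symmetric Rosenbrock strong linearization of a generic real symmetric rational matrix preserves the Cauchy–Maslov index up to sign.

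## 1. Introduction

Rational matrices with a symmetry occur in vibration analysis and as transfer functions of linear systems. Write an $n\times n$ rational matrix as
$$G(\lambda)=P(\lambda)+C(\lambda E-A)^{-1}B,\qquad P(\lambda)=\sum_{j=0}^m\lambda^jA_j. \tag{1.1}$$
We consider the eight structures $G^\sharp=\epsilon G$ in the following table.

| $G^\sharp(\lambda)$ | $\epsilon=1$ | $\epsilon=-1$ |
|---|---|---|
| $G(\lambda)^T$ | symmetric | skew-symmetric |
| $G(-\lambda)^T$ | Hamiltonian | skew-Hamiltonian |
| $G(\bar\lambda)^*$ | Hermitian | skew-Hermitian |
| $G(-\bar\lambda)^*$ | para-Hermitian | para-skew-Hermitian |

Das and Alam [8] obtained structured strong linearizations of $G$ from generalized Fiedler pencils with repetition (GFPRs). Their pencils have the form
$$\left[\begin{array}{c|c}L(\lambda)&u\otimes C\\ \hline w\otimes B&A-\lambda E\end{array}\right], \tag{1.2}$$
where $L$ is a GFPR of $P$, and $u$ and $w$ are a coordinate column and a coordinate row.

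About half of the symmetric pencils are lost in this passage. The block-symmetric GFPRs of $P$ carry a parameter $0\le h\le m-1$ [6], but those of $G$ exist only for even $h$ [8, Theorem 4.8]. For even $m$, the construction also needs a nonsingular $A_m$. Similarly, the space $\mathbb{DL}(P)$ of block-symmetric pencils has dimension $m$ [15, 19], whereas its analogue in [7] provides a single symmetric pencil. The parity of $h$ is derived in [8] by counting consecutions and inversions, which says nothing about borders outside the GFPR family. This suggests our question.

> *Which structured linearizations of $P$ can be bordered to structured linearizations of $G$, and in how many ways?*

Earlier work supplies sufficient conditions. Further families of structured linearizations are constructed in [3, 9, 10, 12]. The closest general result is due to Dopico, Marcaida, Quintana and Van Dooren [11, §8]: a linearization can be bordered if it is a system matrix of $P$ with a unimodular state matrix. For polynomials, the sign of the ansatz polynomial of a pencil in $\mathbb{DL}(P)$ governs its sign characteristic [1], and the linearizations preserving the sign characteristic are described in [5]. To our knowledge, borders have not been classified, and no obstruction to arbitrary structured borders has been given.

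We answer the question through a scalar polynomial, the *multiplier* of a template.

- Theorems 3.5 and 4.2 determine all borders of the form (1.2) that are valid for all data, for every template and all eight structures. Theorem 4.6 shows that, for even $m$, no such structured border can handle a regular $G$ with singular $A_m$.
- Theorems 4.10 and 4.12 treat arbitrary Hermitian and symmetric borders, with arbitrary state pencils, for generic data. Corollary 4.15 applies them to the GFPRs with odd $h$.
- Theorem 5.1 shows that preservation of the Cauchy–Maslov index, proved in [8] for symmetric GFPRs, is automatic up to sign under a generic coupling hypothesis.

These statements use the definition of linearization in [8]. Section 5 shows that it is strictly stronger than the one in [2]. For state dimension one, our obstructions hold under both.

Section 2 contains the definitions. Section 3 classifies constant borders, Section 4 treats structure, and Section 5 treats the Cauchy–Maslov index. Two proofs are deferred to appendices.

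**Notation.** We put $\mathbb F:=\mathbb C(\lambda)$ and $\Lambda:=(\lambda^{m-1},\dots,\lambda,1)^T$. A scalar matrix multiplying a block matrix stands for its Kronecker product with $I_n$. Thus $wL^{-1}u$ means $(w\otimes I_n)L^{-1}(u\otimes I_n)$. For a subspace $\mathcal W\subset\mathbb F^m$, the space of rows annihilating it is $\mathcal W^\perp$.

## 2. Basic results

Throughout, $m\ge2$, the matrix $E$ is nonsingular of size $r\ge1$, and the realization (1.1) is minimal. Its system matrix is $\mathcal S:=\begin{bmatrix}P&C\\B&A-\lambda E\end{bmatrix}$.

**Definition 2.1** ([7, 8]). Let
$$\mathbb L(\lambda)=\left[\begin{array}{c|c}L(\lambda)&\mathcal C\\ \hline\mathcal B&H-\lambda K\end{array}\right]$$
be an irreducible system matrix, where $L$ is an $mn\times mn$ pencil, $\mathcal B$ and $\mathcal C$ are constant, and $K$ is nonsingular of size $r$. Let $\mathbb G:=L+\mathcal C(\lambda K-H)^{-1}\mathcal B$. Then $\mathbb L$ is a *Rosenbrock strong linearization* of $G$ if

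- (a) $\operatorname{diag}(U,U_0)\,\mathbb L\,\operatorname{diag}(V,V_0)=\operatorname{diag}(I_{(m-1)n},\mathcal S)$ for some unimodular $U,V$ and constant nonsingular $r\times r$ matrices $U_0,V_0$;
- (b) $\lambda^{-1}\mathbb G$ is equivalent to $\operatorname{diag}(I_{(m-1)n},\lambda^{-m}G)$ by biproper matrices.

In this case we call $\mathbb L$ an *extension* of $L$.

Both conditions are preserved when $\mathbb L$ is multiplied on either side by a constant nonsingular matrix that is block diagonal for the displayed partition.

**Lemma 2.2.** *Suppose that $P$ is regular and (a) holds. Put $\widehat G:=A-\lambda E-BP^{-1}C$ and $\widehat{\mathbb G}:=H-\lambda K-\mathcal BL^{-1}\mathcal C$. Then*
$$U_0\widehat{\mathbb G}V_0=\widehat G,\qquad U_0(H-\lambda K)V_0=A-\lambda E. \tag{2.1}$$

*Proof.* Since $ULV=\operatorname{diag}(I,P)$, the pencil $L$ is regular. Compare the Schur complements of the leading $mn\times mn$ blocks in (a), and then compare the trailing blocks. ∎

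### 2.1. Templates

The *data* are $n\times n$ matrices $A_0,\dots,A_d$ with $d\ge m$. Those with $j>m$ are auxiliary and play the role of matrix assignments. We set $A_{-1}:=I_n$.

**Definition 2.3.** Let $F_{-1},\dots,F_d$ be $m\times m$ scalar pencils. The expression
$$L(\lambda)=\sum_{j=-1}^dF_j(\lambda)\otimes A_j$$
is a *template* if, for every $n$,
$$\det L(\lambda)=\gamma\,\det P(\lambda), \tag{2.2}$$
where $\gamma$ is a nonzero polynomial in the entries of the data. Data with $\gamma\neq0$ are *admissible*.

Any such expression that linearizes $P$ for generic data of every size is a template. Indeed, $\det L/\det P$ is then a rational function of the data alone. Its denominator divides both $\det A_0$ and $\det A_m$, and so is constant.

In particular, the GFPRs [6] are templates. So are the pencils in $\mathbb{DL}(P)$, about which we recall the following from [15, 19]. For $0\ne\mathbf v\in\mathbb C^m$ and $v:=\Lambda^T\mathbf v$, there is a unique pencil $L_v$ with
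$$L_v\Lambda=\mathbf v\otimes P,\qquad \Lambda^TL_v=\mathbf v^T\otimes P. \tag{2.3}$$
It is block-symmetric, and its blocks are linear in the $A_j$. For regular $P$, it is a strong linearization exactly when no root of $v$ is an eigenvalue of $P$. Here $\infty$ counts as a root if $\deg v<m-1$.

## 3. Constant borders

A pair $(u,w)\in\mathbb C^m\times\mathbb C^{1\times m}$ is a *constant border* of the template $L$ if (1.2) is a Rosenbrock strong linearization of $G$ for all $n$ and $r$, all admissible data and all minimal realizations. Neither $P$ nor $G$ is required to be regular.

### 3.1. The multiplier of a template

Put $\pi_j:=\lambda^j$ for $0\le j\le m$ and $\pi_j:=0$ otherwise. Fix admissible scalar data $\xi_j$, with $\xi_{-1}=1$, such that $p:=\sum\xi_j\pi_j\ne0$. Then $F:=\sum\xi_jF_j$ is invertible over $\mathbb F$.

The matrices $X_j:=F^{-1}F_j$, $0\le j\le d$, make $\mathbb F^m$ a module over the free $\mathbb F$-algebra on $d+1$ letters. The scalars $t_j:=\pi_j/p$ define a one-dimensional module $\chi$.

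**Lemma 3.1.** *The module $\chi$ occurs exactly once among the composition factors of $\mathbb F^m$.*

The proof is in Appendix A.

A subspace $\mathcal V$ is a submodule exactly when $\mathcal W:=\sum_{j\ge-1}F_j\mathcal V$ has the same dimension as $\mathcal V$, and then $\mathcal W=F\mathcal V$. We write $\mathcal W'$ and $\mathcal W_i$ for the spaces attached in this way to $\mathcal V'$ and $\mathcal V_i$.

A *step* is a pair of submodules $\mathcal V\subset\mathcal V'$ with $\mathcal V'/\mathcal V\cong\chi$. Equivalently, the quotient has dimension one, and the map $\mathcal V'/\mathcal V\to\mathcal W'/\mathcal W$ induced by each $F_j$ is $\pi_j$ times the map induced by $F_0$. Hence these notions do not depend on $\xi$.

By Lemma 3.1, the submodules having $\chi$ as a factor are closed under intersection, and the others are closed under sums. Let $\mathcal V_2$ be the smallest of the former and $\mathcal V_3$ the largest of the latter. Put
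$$\mathcal V_1:=\mathcal V_2\cap\mathcal V_3,\qquad\mathcal V_4:=\mathcal V_2+\mathcal V_3 .$$
A maximal proper submodule of $\mathcal V_2$ lies in $\mathcal V_3$, and so equals $\mathcal V_1$. Therefore $(\mathcal V_1,\mathcal V_2)$ and $(\mathcal V_3,\mathcal V_4)$ are steps. We call them the *lowest* and the *highest* step. Every step $(\mathcal V,\mathcal V')$ satisfies $\mathcal V_2\subset\mathcal V'$ and $\mathcal V\subset\mathcal V_3$.

**Lemma 3.2.** *Let $(\mathcal V,\mathcal V')$ be a step and $s:=\dim\mathcal V$. There are unimodular $m\times m$ matrices $S,T$, independent of the data, with the following properties. The first $s$ and $s+1$ columns of $T$ span $\mathcal V$ and $\mathcal V'$, those of $S^{-1}$ span $\mathcal W$ and $\mathcal W'$, and*
$$SLT=\begin{bmatrix}N_1&N_{12}&N_{13}\\0&P&N_{23}\\0&0&N_2\end{bmatrix}. \tag{3.1}$$
*For all admissible data, $N_1$ and $N_2$ are unimodular. The same holds with $\lambda^{-1}L$, $\lambda^{-m}P$ and "biproper" in place of $L$, $P$ and "unimodular".*

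*Proof.* Let $\mathcal O$ be $\mathbb C[\lambda]$ or the ring of proper rational functions. It is a principal ideal domain with fraction field $\mathbb F$, so $\mathcal O^m$ has a basis adapted to any chain of subspaces. This gives $S,T\in GL_m(\mathcal O)$ and the triangular form, with middle block $\phi P$ or $\phi\lambda^{-m}P$.

The scalar $\phi$ is an entry of $SF_0T$ or of $S\lambda^{-1}F_mT$, respectively, so $\phi\in\mathcal O$. By (2.2), $\phi^n\det N_1\det N_2$ is a unit of $\mathcal O$ times $\gamma$, identically in the data. For admissible data all three factors are therefore units. Finally, absorb $\phi$ into $S$. ∎

**Definition 3.3.** In the unimodular case of Lemma 3.2, let $z$ be the middle column of $T$ for the lowest step, and let $y$ be the middle row of $S$ for the highest step. The *multiplier* of $L$ is
$$v:=yF_0z\in\mathbb C[\lambda].$$
The *recovery spaces* of $L$ are
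$$\mathcal R_\ell:=\{yu:\ u\in\mathbb C^m\cap\mathcal W_4\},\qquad\mathcal R_r:=\{wz:\ w\in\mathbb C^{1\times m},\ w\mathcal V_1=0\}.$$

The vector $z$ generates the polynomial vectors of $\mathcal V_2$ modulo $\mathcal V_1$. The row $y$ generates the polynomial rows of $\mathcal W_3^\perp$ modulo $\mathcal W_4^\perp$. Any such generators may be used, and they determine $v$ up to a nonzero constant. Since $z$ spans $\mathcal V_4/\mathcal V_3$, we have $v\ne0$ and
$$yLz=vP. \tag{3.2}$$

We call $P$ *simple* if $\det P$ has $mn$ distinct roots. Then $P^{-1}=\sum_\mu R_\mu/(\lambda-\mu)$ with
$$R_\mu=\frac{x\tilde x}{\tilde xP'(\mu)x},$$
where the column $x$ and the row $\tilde x$ are right and left eigenvectors at $\mu$.

**Lemma 3.4.** *For admissible data there are matrix polynomials $Z$ and $Y$, of sizes $mn\times n$ and $n\times mn$ and of rank $n$ everywhere, with the following properties.*

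1. *The columns of $Z-z\otimes I_n$ lie in $\mathcal V_1\otimes\mathbb F^n$, and the rows of $Y-y\otimes I_n$ lie in $\mathcal W_4^\perp\otimes\mathbb F^{1\times n}$.*
2. *If $\mu$ is a simple root of $\det P$, then $Z(\mu)x$ and $\tilde xY(\mu)$ are eigenvectors of $L$, and*
$$\tilde xY(\mu)L'Z(\mu)x=v(\mu)\,\tilde xP'(\mu)x\neq0. \tag{3.3}$$
3. *If $P$ is simple, then*
$$L(\lambda)^{-1}=\sum_\mu\frac{Z(\mu)R_\mu Y(\mu)}{v(\mu)(\lambda-\mu)}. \tag{3.4}$$

*Proof.* Using (3.1) for the lowest and the highest step, respectively, put
$$Z:=T\begin{bmatrix}-N_1^{-1}N_{12}\\I_n\\0\end{bmatrix},\qquad Y:=\begin{bmatrix}0&I_n&-N_{23}N_2^{-1}\end{bmatrix}S .$$
The rank statement and part 1 follow. Moreover, $LZ=\omega\otimes P$ and $YL=\tilde\omega\otimes P$ for a polynomial column $\omega\in\mathcal W_2$ and a polynomial row $\tilde\omega$. This gives the eigenvectors.

By part 1 and (3.2), $YLZ=yLZ=yLz=vP$. Differentiate at $\mu$ and multiply by $\tilde x$ and $x$ to get the equality in (3.3). Its left side is nonzero because $\mu$ is a simple eigenvalue of $L$.

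If $P$ is simple, then $L$ has $mn$ simple finite eigenvalues, and (3.4) is the partial fraction expansion of $L^{-1}$. ∎

For $u$ and $w$ as in Definition 3.3, put $a:=yu$ and $b:=wz$. Part 1 gives
$$Yu=aI_n,\qquad wZ=bI_n. \tag{3.5}$$
Thus $w$ sends the eigenvector $Z(\mu)x$ of $L$ to $b(\mu)x$, which explains the name of $\mathcal R_r$. For $n=1$ and simple $P$, the vectors $Z(\mu)$ form a basis of $\mathbb C^m$. Hence $b$ determines $w$, and likewise $a$ determines $u$.

### 3.2. Constant borders are factorizations of the multiplier

**Theorem 3.5.** *Let $L$ be a template, $u\in\mathbb C^m$ and $w\in\mathbb C^{1\times m}$. The following are equivalent.*

- *(i) $(u,w)$ is a constant border of $L$.*
- *(ii) $wL^{-1}u=P^{-1}$ for every $n$, identically in the data.*
- *(iii) $u\in\mathcal W_4$, $w\mathcal V_1=0$ and $(yu)(wz)=v$.*

*Consequently, $(u,w)\mapsto(yu,wz)$ is a bijection from the constant borders of $L$ onto the pairs $(a,b)\in\mathcal R_\ell\times\mathcal R_r$ with $ab=v$.*

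*Proof.* (i)⇒(ii). Take $r=1$ and admissible data with $A_m$ nonsingular. By Lemma 2.2, $\widehat{\mathbb G}$ is a constant multiple of $\widehat G$. Both have polynomial part $A-\lambda E$, so they are equal. Thus $B(wL^{-1}u)C=BP^{-1}C$ for all nonzero $B$ and $C$, and (ii) follows by density.

(iii)⇒(ii). For simple $P$, use (3.4) and (3.5). The general case follows by density.

(ii)⇒(iii). We use the reduction familiar from realization theory. Given indices $j_1,\dots,j_k\ge0$, take $n=k+1$ and
$$A_j=\xi_jI+\Delta_j,\qquad\Delta_j:=\sum_{i:\,j_i=j}e_ie_{i+1}^T .$$
Then $L=F(I+\sum X_j\otimes\Delta_j)$ and $P=p(I+\sum t_j\Delta_j)$ are regular. Comparing the $(1,k+1)$ entries in (ii) gives
$$wX_{j_1}\cdots X_{j_k}F^{-1}u=t_{j_1}\cdots t_{j_k}/p\qquad(k\ge0).$$
Hence $w$ restricts to a nonzero homomorphism onto $\chi$ from the submodule $\mathcal V'$ generated by $F^{-1}u$. Let $\mathcal V$ be its kernel. Then
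$$(\mathcal V,\mathcal V')\text{ is a step},\qquad w\mathcal V=0,\qquad u\in\mathcal W'. \tag{3.6}$$
The submodule $\mathcal V_1\subset\mathcal V'$ has no factor $\chi$, so $w\mathcal V_1=0$. Also $\mathcal V'=\mathcal V+\mathcal V_2\subset\mathcal V_4$, so $u\in\mathcal W_4$. Now (3.4) and (3.5) give $a(\mu)b(\mu)=v(\mu)$ at the roots of a generic scalar $P$. Therefore $ab=v$.

(ii)⇒(i). The pencil (1.2) is irreducible because $u$ and $w$ are nonzero. Apply Lemma 3.2 to the step (3.6). In the partition of (3.1),
$$Su=\begin{bmatrix}u_1\\ \alpha\\0\end{bmatrix},\qquad wT=\begin{bmatrix}0&\beta&w_2\end{bmatrix}. \tag{3.7}$$
Hence $wL^{-1}u=\alpha\beta P^{-1}$, so $\alpha\beta=1$. After scaling the middle row and column, we may assume $\alpha=\beta=1$.

Remove $u_1$ by subtracting multiples of the middle block row, and remove $w_2$ by subtracting multiples of the middle block column. This preserves the shape and the diagonal blocks of (3.1). Next, use the first block column to clear the first block row, and the last block row to clear the last block column. These operations are unimodular and leave the border unchanged. After normalizing $N_1$ and $N_2$ and permuting, we have
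$$ULV=\operatorname{diag}(I,P),\qquad Uu=e_m\otimes I_n,\qquad wV=e_m^T\otimes I_n .$$
This is condition (a) with $U_0=V_0=I_r$.

For (b), take the biproper $S$ and $T$ for the same step. Again (3.7) holds, now with proper entries, and (ii) gives $\alpha\beta=\lambda^{1-m}$. We have $\mathbb G=L+uw\otimes(G-P)$. Therefore $S\lambda^{-1}\mathbb GT$ is proper and block upper triangular, with diagonal blocks $N_1$, $\lambda^{-m}G$ and $N_2$. As $N_1$ and $N_2$ are biproper, block elimination proves (b). ∎

**Corollary 3.6.** *The multiplier of $L_v\in\mathbb{DL}(P)$ is $v$, and both recovery spaces consist of all polynomials of degree less than $m$. The constant borders of $L_v$ are the pairs of coefficient vectors of the factorizations $v=ab$.*

*Proof.* By (2.3), $(0,\mathbb F\Lambda)$ and $(\ker\mathbf v^T,\mathbb F^m)$ are steps. They are necessarily the lowest and the highest. So $z=\Lambda$, $y=\Lambda^T$, $\mathcal V_1=0$ and $\mathcal W_4=\mathbb F^m$. ∎

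**Example 3.7.** Up to scaling, $L_{\lambda^h}$ has exactly $h+1$ constant borders, namely $(e_{m-i},e_{m-j}^T)$ with $i+j=h$. One of them is symmetric precisely when $h$ is even.

## 4. Structure-preserving borders

Fix one of the eight structures, and write $\lambda^\sharp=\delta\lambda$ with $\delta=\pm1$. Put $\delta_j:=\delta^j$ for $0\le j\le m$ and $\delta_{-1}:=\epsilon$, and fix signs $\delta_j$ for $j>m$. We use the word *structured* as follows:

- for data, it means $A_j^\sharp=\epsilon\delta_jA_j$ for all $j$;
- for a realization, it means $\mathcal S^\sharp=\epsilon\mathcal S$;
- for a template, it means $F_j^\sharp=\delta_jF_j$ for all $j$.

When all three are structured, (1.2) has the structure of $G$ exactly when $u=w^\sharp$. We call such a constant border *structured*.

### 4.1. Structured constant borders

**Lemma 4.1.** *For a structured template, $\mathcal W_3^\perp=\mathcal V_2^\sharp$ and $\mathcal W_4^\perp=\mathcal V_1^\sharp$. Hence we may take $y=z^\sharp$, and then $v^\sharp=v$. For structured admissible data we may also take $Y=Z^\sharp$.*

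*Proof.* For a submodule $\mathcal V$, put
$$\mathcal V^\circ:=\{q:\ q^\sharp F_j\mathcal V=0\text{ for all }j\}=(\mathcal W^\perp)^\sharp .$$
Its dimension is $m-\dim\mathcal V$. Since $\mathcal V^\sharp F_j\mathcal V^\circ=0$ for all $j$, it is a submodule, and $\mathcal V^{\circ\circ}=\mathcal V$.

Let $(\mathcal V,\mathcal V')$ be a step, $q'\in\mathcal V'\setminus\mathcal V$ and $q\in\mathcal V^\circ\setminus\mathcal V'^\circ$. The step condition reads $q^\sharp F_jq'=\pi_j\,q^\sharp F_0q'$. Applying $\sharp$ and using $\pi_j^\sharp=\delta_j\pi_j$ gives the same equations with $q$ and $q'$ exchanged. So $(\mathcal V'^\circ,\mathcal V^\circ)$ is a step.

It follows that $\mathcal V_2^\circ\subset\mathcal V_3$ and $\mathcal V_2\subset\mathcal V_3^\circ$. Hence $\mathcal V_3^\circ=\mathcal V_2$ and $\mathcal V_4^\circ=\mathcal V_1$, which is the first assertion. Finally, $Z^\sharp$ satisfies part 1 of Lemma 3.4 and $Z^\sharp L=\omega^\sharp\otimes P$. Together with full rank, these are the only properties of $Y$ used in that lemma. ∎

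From now on we take $y=z^\sharp$. Then $w\mathcal V_1=0$ if and only if $w^\sharp\in\mathcal W_4$, and $yw^\sharp=(wz)^\sharp$. Theorem 3.5 therefore gives the following classification.

**Theorem 4.2.** *The map $(w^\sharp,w)\mapsto wz$ is a bijection from the structured constant borders of a structured template onto the solutions $b\in\mathcal R_r$ of*
$$b^\sharp b=v .$$

Let $\Sigma:=\operatorname{diag}(\delta^{m-1},\dots,\delta,1)$. If $v^\sharp=v$, then $\Sigma L_v$ is a structured template, by the uniqueness in (2.3); compare [20]. Its multiplier is $v$, because $\Lambda^\sharp\Sigma=\Lambda^T$.

**Corollary 4.3.** *Let $0\ne v=v^\sharp$ have degree less than $m$. Then $\Sigma L_v$ has a structured constant border if and only if the condition in the table holds.*

| structure | condition |
|---|---|
| symmetric, skew-symmetric | $v$ is a square in $\mathbb C[\lambda]$ |
| Hamiltonian, skew-Hamiltonian | none |
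| Hermitian, skew-Hermitian | $v\ge0$ on $\mathbb R$ |
| para-Hermitian, para-skew-Hermitian | $v\ge0$ on $i\mathbb R$ |

*Proof.* As in Corollary 3.6, every polynomial solution of $b^\sharp b=v$ lies in $\mathcal R_r$. The first row is then immediate. In the second row $v$ is even, and $\mu^2-\lambda^2=(\mu-\lambda)^\sharp(\mu-\lambda)$. The last two rows are the spectral factorization of a nonnegative scalar polynomial. ∎

**Example 4.4.** Let $m=3$, $v=\lambda^2+1$ and $b=\lambda+i$. For a Hermitian realization with $P(i)$ nonsingular,
$$\left[\begin{array}{ccc|c}\lambda A_3+A_2&A_1-A_3&\lambda A_3+A_0&0\\A_1-A_3&\lambda(A_3-A_1)+A_0-A_2&\lambda(A_2-A_0)&B^*\\ \lambda A_3+A_0&\lambda(A_2-A_0)&\lambda A_1+A_0&-iB^*\\ \hline0&B&iB&A-\lambda E\end{array}\right]$$
is a Hermitian Rosenbrock strong linearization of $G$.

The condition $b\in\mathcal R_r$ cannot be omitted for general templates.

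**Example 4.5.** Let $m=3$ and
$$L=\begin{bmatrix}2A_0&\lambda A_0&A_1\\ \lambda A_0&0&A_0+\lambda A_1\\A_1&A_0+\lambda A_1&2A_2+2\lambda A_3\end{bmatrix},\qquad T=[\,z_1\ \ z\ \ e_3\,]=\begin{bmatrix}-\lambda&1&0\\1&0&0\\0&\lambda&1\end{bmatrix}.$$
With $Q:=A_1+2\lambda A_2+2\lambda^2A_3$, we have
$$T^TLT=\begin{bmatrix}0&0&A_0\\0&2P&Q\\A_0&Q&2A_2+2\lambda A_3\end{bmatrix}.$$
So $L$ is a symmetric template, and $(\mathbb Fz_1,\mathbb Fz_1+\mathbb Fz)$ is a step. It is the lowest step, because $Q+fA_0$ is not a scalar multiple of $P$ for any $f\in\mathbb F$. Hence $v=2$ and $\mathcal R_\ell=\mathcal R_r=\mathbb C\lambda$. The multiplier is a square, yet $L$ has no constant border.

For even $m$, the symmetric pencil $L_{\lambda^{m-1}}$ linearizes $P$ whenever $A_0$ is nonsingular, whatever the rank of $A_m$. Structured constant borders leave no such option for rational matrices.

**Theorem 4.6.** *Let $m$ be even, and let $L$ be a structured template with a structured constant border. Then the pencil (1.2) is singular whenever $A_m$ is singular. In particular, it linearizes no regular $G$ with singular $A_m$.*

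*Proof.* By Theorem 4.2, $\deg v$ is even. Define $z_\infty$ as in Definition 3.3, using the biproper case of Lemma 3.2. Since $\sharp$ preserves properness, Lemma 4.1 allows us to take $y_\infty=z_\infty^\sharp$.

We have $z_\infty\equiv fz$ modulo $\mathcal V_1$ for some $0\ne f\in\mathbb F$. Hence
$$y_\infty(\lambda^{-1}L)z_\infty=v_\infty\,\lambda^{-m}P,\qquad v_\infty=\lambda^{m-1}f^\sharp fv .$$
The function $v_\infty=y_\infty\lambda^{-1}F_mz_\infty$ is proper and has odd order at $\infty$. So it vanishes there.

Suppose that some admissible data have singular $A_m$. Perturb them, without regard to structure, so that they remain admissible and $\det(\lambda^{-m}P)$ has a simple zero at $\infty$. The proof of (3.3), carried out with proper matrices in the variable $1/\lambda$, gives $v_\infty(\infty)\ne0$. This is a contradiction.

Thus $\gamma=0$ whenever $A_m$ is singular. By Theorem 3.5(ii), the determinant of (1.2) is identically $\gamma\det\mathcal S$. ∎

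### 4.2. Hermitian extensions

We now allow $\mathcal B$, $\mathcal C$, $H$ and $K$ to be arbitrary. For the rest of Section 4 the structure is symmetric or Hermitian, and the data and the realization are structured. In particular, $C=B^\sharp$.

**Definition 4.7.** The realization is *coupled* if $P$ is regular and every constant matrix commuting with $E^{-1}\widehat G(\lambda)$ is scalar.

For regular $P$, this is automatic when $r=1$. It also holds when $B$ has rank one and $BP^{-1}B^\sharp$ is nonconstant, in particular when $n=1$ and $A_m\ne0$. To see this, write $BP^{-1}B^\sharp=f(\lambda)\beta\beta^\sharp$. A matrix commuting with $E^{-1}\widehat G$ commutes with $E^{-1}A$ and has $E^{-1}\beta$ as an eigenvector. By minimality this vector is cyclic for $E^{-1}A$, so the matrix is scalar.

Being coupled is a maximal rank condition on a linear system. Hence it holds for generic $(A,E,B)$, for every simple $P$ and every $r$.

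**Lemma 4.8.** *Let the realization be coupled, and let $\mathbb L=\mathbb L^\sharp$ be any Rosenbrock strong linearization of $G$. Then there are a nonsingular $V_0$ and a scalar $\kappa=\kappa^\sharp\neq0$ such that, with $\mathcal B_0:=V_0^\sharp\mathcal B$,*
$$V_0^\sharp(H-\lambda K)V_0=\kappa(A-\lambda E),\qquad\mathcal B_0L^{-1}\mathcal B_0^\sharp=\kappa\,BP^{-1}B^\sharp. \tag{4.1}$$
*In the symmetric case, $V_0$ and $\kappa$ can be chosen over any field containing the coefficients of $\mathbb L$ and $\mathcal S$.*

*Proof.* Consider the linear system
$$\widehat{\mathbb G}V=X\widehat G,\qquad KV=XE$$
for constant $r\times r$ matrices $(X,V)$. By (2.1), $(U_0^{-1},V_0)$ is a solution. For any solution, $V_0^{-1}V$ commutes with $E^{-1}\widehat G$. So the solution space is a line.

Rescaling the pair $(U_0^{-1},V_0)$ preserves (2.1). We may therefore take this pair over the field of coefficients of the system.

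Applying $\sharp$ to (2.1) shows that $((V_0^\sharp)^{-1},U_0^\sharp)$ is also a solution. Hence $V_0^\sharp=\kappa U_0$ for some $\kappa\ne0$. Substitution in (2.1) gives (4.1), and $V_0^\sharp KV_0=\kappa E$ gives $\kappa=\kappa^\sharp$. ∎

Suppose now that $L$ comes from a structured template with admissible data, and that $P$ is simple. Let $P(\mu)x=0$ with $x\ne0$, where $\mu$ is real in the Hermitian case. Taking residues in (4.1) by means of (3.4), we get
$$qq^\sharp=\kappa\,v(\mu)\,(Bx)(Bx)^\sharp,\qquad q:=\mathcal B_0Z(\mu)x. \tag{4.2}$$
The next lemma works in the opposite direction.

**Lemma 4.9.** *Let $L$ be a structured template with admissible data and simple $P$. Let $\kappa=\pm1$, and let $b$ be a scalar polynomial with $b^\sharp b=\kappa v$ at all eigenvalues of $P$. There is a unique constant $n\times mn$ matrix $\Theta$ such that $(\Theta Z-bI_n)P^{-1}$ is a polynomial. Moreover,*
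$$\left[\begin{array}{c|c}L&\Theta^\sharp B^\sharp\\ \hline B\Theta&\kappa(A-\lambda E)\end{array}\right]$$
*is a structured extension of $L$.*

*Proof.* The condition on $\Theta$ says that $\Theta Z(\mu)x=b(\mu)x$ for each eigenpair of $P$. The $mn$ vectors $Z(\mu)x$ form a basis, so $\Theta$ exists and is unique.

Write $\Theta Z=bI+QP$, so that $Z^\sharp\Theta^\sharp=b^\sharp I+PQ^\sharp$. Then (3.4) gives $\kappa\Theta L^{-1}\Theta^\sharp=P^{-1}$. By Corollary 3.6 with $v=1$, also $e_m^TL_1^{-1}e_m=P^{-1}$.

Both are minimal realizations, since $P^{-1}$ has McMillan degree $mn$. By the state-space isomorphism theorem [16], there are constant nonsingular $\Gamma_1,\Gamma_2$ with
$$L=\Gamma_1L_1\Gamma_2,\qquad\Theta^\sharp=\Gamma_1e_m,\qquad\kappa\Theta=e_m^T\Gamma_2 .$$
The displayed pencil is thus obtained from $L_1$, bordered by $(e_m,e_m^T)$, on multiplying by $\operatorname{diag}(\Gamma_1,\kappa I_r)$ and $\operatorname{diag}(\Gamma_2,I_r)$. ∎

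**Theorem 4.10.** *Let $L$ be a Hermitian template with multiplier $v$. Assume that the data are Hermitian and admissible, $P$ is simple, the Hermitian realization is coupled, and $Bx\neq0$ for every eigenvector $x$ of $P$. Then $L$ has a Hermitian extension if and only if $v$ has the same sign at all real eigenvalues of $P$.*

*Proof.* If a Hermitian extension exists, then (4.2) and (3.3) give $\kappa v(\mu)>0$ at every real eigenvalue.

Conversely, choose $\kappa=\pm1$ with this property. Choose $b$ by interpolation so that $b(\mu)=\sqrt{\kappa v(\mu)}$ at the real eigenvalues, and so that $b(\mu)=\kappa v(\mu)$ and $b(\bar\mu)=1$ for the eigenvalues with $\operatorname{Im}\mu>0$. Then Lemma 4.9 applies. ∎

### 4.3. Symmetric extensions

Over $\mathbb C$ there is no obstruction from signs, but there is an obstruction to formulas. Fill the symmetric matrices $A_0,\dots,A_m,A,E$ and the matrix $B$ with independent indeterminates. Let $k$ be the field they generate over $\mathbb C$, and let $\bar k$ be an algebraic closure.

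Then $P$ is simple, the realization is minimal and coupled, and $Bx\ne0$ for every eigenvector $x$ of $P$. In the symmetric case the preceding proofs are algebraic, and they remain valid over $\bar k$.

**Lemma 4.11.** *Suppose that $v\in\mathbb C[\lambda]$ is not a square. Let $k_v$ be obtained from $k$ by adjoining all eigenvalues $\mu$ of $P$ and all $\sqrt{v(\mu)}$. Then $\operatorname{Gal}(k_v/k)$ is the group of all signed permutations of $mn$ letters.*

The proof is in Appendix B.

**Theorem 4.12.** *Let $L$ be a symmetric template with multiplier $v$, and let $n,r\ge1$. Take the generic data above, with any symmetric auxiliary matrices over $k$ that make them admissible. Then $L$ has a symmetric extension over $\bar k$. Moreover:*

- *(a) If $v$ is a square, then $L$ has a symmetric extension over $k$.*
- *(b) If $v$ is not a square and $mn\ge5$, then no symmetric extension of $L$ has coefficients expressible by radicals over $k$.*

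*Proof.* For existence, apply Lemma 4.9 with $\kappa=1$ and $b(\mu)=\sqrt{v(\mu)}$.

If $v=b^2$ with $b\in\mathbb C[\lambda]$, use this $b$. The condition defining $\Theta$ says that a remainder on division by $P$ vanishes. It is a linear system over $k$ with a unique solution, which proves (a).

For (b), suppose that some symmetric extension is defined over a finite Galois extension $\Omega/k$ with solvable group. By Lemma 4.8, we may take $\mathcal B_0$ and $\kappa$ over $\Omega$. Enlarge $\Omega$, keeping it Galois and solvable, so that it contains $\sqrt\kappa$.

The eigenvector $x$ at $\mu$ can be chosen over $k(\mu)$. A nonzero diagonal entry of (4.2) then shows that
$$\sqrt{v(\mu)}\in\Omega(\mu)\quad\text{for every eigenvalue }\mu. \tag{4.3}$$

The group $\operatorname{Gal}(k_v\Omega/\Omega)$ is identified with a normal subgroup of $\operatorname{Gal}(k_v/k)$ with solvable quotient. It therefore contains every perfect subgroup. Consider the group of even permutations combined with even numbers of sign changes. It is perfect for $mn\ge5$: the alternating group is perfect, and each double sign change is a commutator of a double sign change and a 3-cycle.

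So some automorphism fixes $\Omega$ and every $\mu$, but changes the sign of some $\sqrt{v(\mu)}$. This contradicts (4.3). ∎

For instance, the leading block in Example 4.4 has a constant Hermitian border, but for $n\ge2$ it has no symmetric extension in radicals. The template in Example 4.5 has a rational symmetric extension, but no constant border.

**Remark 4.13.** For $r=1$, the obstructions in Theorems 4.10 and 4.12 need only that $\det\mathbb L$ be a nonzero constant multiple of $\det\mathcal S$. Indeed, then $\widehat{\mathbb G}=\det\mathbb L/\det L=\kappa\widehat G$. Separating the polynomial and strictly proper parts gives (4.1) with $V_0=1$.

### 4.4. Block-symmetric GFPRs

We use the notation of [8, Theorem 4.6]. We regard each block-symmetric GFPR $L_P(h,\mathbf t_{w_h},\mathbf t_{v_h},\mathcal X,\mathcal Y)$ as a template whose auxiliary data are the matrices in $\mathcal X$ and $\mathcal Y$. It is both symmetric and Hermitian. Congruences between such pencils with even $h$ are used in [5].

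**Proposition 4.14.** *Up to a constant, the multiplier of a block-symmetric GFPR is $f^2$ if $h$ is even and $\lambda f^2$ if $h$ is odd, where $f$ is a real polynomial.*

*Proof.* For even $h$, a symmetric constant border exists by [8, Theorems 3.21 and 4.8]. So $v$ is a square by Theorem 4.2.

Now take $n=1$, and work over the field $k_1$ generated by indeterminate data $a_0,\dots,a_d$. Let $M_0,\dots,M_{m-1}$ be the Fiedler matrices of $P$, and put $M_m:=(M^P_{-m})^{-1}$. These matrices are symmetric, and $M_iM_j=M_jM_i$ for $|i-j|>1$. Put
$$Q_i:=M_iM_{i-2}\cdots\quad(i\le h),\qquad Q_i:=M_iM_{i+2}\cdots\quad(i>h),$$
using only indices in $\{0,\dots,m\}$. Let $Q:=Q_{h-1}Q_{h+2}^{-1}$, which is symmetric.

The outer factors of the GFPR, which carry $\mathcal X$ and $\mathcal Y$, are transposes of each other. The remaining factor is
$$\big(\lambda Q_{h+2}^{-1}Q_{h+1}^{-1}-Q_{h-1}Q_h\big)Q=Q\big(\lambda(Q_{h-1}Q_{h+1})^{-1}-Q_hQ_{h+2}\big)Q .$$
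Let $\Pi_0$ and $\Pi_1$ be the products of all $M_i$ with $i$ even and odd, respectively. The GFPR is thus congruent over $k_1$ to
$$J_0:=\lambda\Pi_1^{-1}-\Pi_0\quad(h\text{ even}),\qquad J_1:=\lambda\Pi_0^{-1}-\Pi_1\quad(h\text{ odd}).$$

Let $\mu$ be a root of $P$. For a symmetric linearization $J$ of $P$ over $k_1$, take an eigenvector $q\in k_1(\mu)^m$ at $\mu$. The class $\nu(J)$ of $q^TJ'q$ modulo squares of $k_1(\mu)$ is invariant under congruence. For a symmetric template it equals $v(\mu)P'(\mu)$, by (3.3). The even case therefore gives $\nu(J_0)=P'(\mu)$.

If $J_0(\mu)q=0$, then $q_1:=\Pi_0q$ satisfies
$$J_1(\mu)q_1=0,\qquad q_1^T\Pi_0^{-1}q_1=\mu\,q^T\Pi_1^{-1}q .$$
Hence $\nu(J_1)=\mu P'(\mu)$. So for odd $h$, the element $\mu v(\mu)$ is a square in $k_1(\mu)=\mathbb C(\mu,a_1,\dots,a_d)$. This field is purely transcendental, so $v$ is a constant times $\lambda f^2$.

In both cases take $f$ monic. By Lemma 4.1 in the Hermitian case, a constant multiple of $v$ is real. Then $f^2$ is real, and so is $f$. ∎

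Theorems 4.10 and 4.12 now settle the case of odd $h$.

**Corollary 4.15.** *Let $L$ be a block-symmetric GFPR with odd $h$.*

- *(a) Under the hypotheses of Theorem 4.10, $L$ has a Hermitian extension if and only if $P$ does not have both a positive and a negative eigenvalue.*
- *(b) For generic symmetric data with $mn\ge5$, no symmetric extension of $L$ is expressible by radicals.*

## 5. The Cauchy–Maslov index

Let $G$ have a real symmetric minimal realization, and put $\Phi:=E^{-1}A$. By [4], the Cauchy–Maslov index of $G$ is the signature of the block Hankel matrix of its Markov parameters. That matrix is $\mathcal K^TE\mathcal K$, where $\mathcal K=[E^{-1}B,\ \Phi E^{-1}B,\dots]$ has full row rank. Hence
$$\operatorname{Ind}_{\rm CM}(G)=\operatorname{sig}E. \tag{5.1}$$

**Theorem 5.1.** *If the realization is coupled, then every real symmetric Rosenbrock strong linearization of $G$ satisfies*
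$$\operatorname{Ind}_{\rm CM}(\mathbb G)=\pm\operatorname{Ind}_{\rm CM}(G).$$

*Proof.* The Hermitian case of Lemma 4.8 gives $V_0^*KV_0=\kappa E$ with $\kappa$ real and nonzero. Apply (5.1) to $G$ and to $\mathbb G$. ∎

Some hypothesis is needed here. For $G=G_1\oplus G_2$, one can change the sign of the linearization of $G_2$ alone.

In the definition of strong linearization in [2], condition (a) is replaced by the requirement that $\mathbb G$ and $\operatorname{diag}(I,G)$ have the same Smith–McMillan form. Under that definition, multipliers that change sign can be used, provided that the polynomial part is modified. The multiplier then enters the index.

**Theorem 5.2.** *Let $A_m$ be nonsingular. Let $v=\Lambda^T\mathbf v\ne0$ be real, and suppose that no root of $v$ in $\mathbb C$ is a zero or a pole of $G$. Put*
$$\widetilde G:=B^T\big((\lambda E-A)v(\Phi)\big)^{-1}B,\qquad\widetilde P:=G-v\widetilde G .$$
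*Then $\widetilde P$ is a real symmetric polynomial with leading term $\lambda^mA_m$. With $\widetilde L_v\in\mathbb{DL}(\widetilde P)$ as in (2.3),*
$$\left[\begin{array}{c|c}\widetilde L_v&\mathbf v\otimes B^T\\ \hline\mathbf v^T\otimes B&(A-\lambda E)v(\Phi)\end{array}\right]$$
*is a real symmetric strong linearization of $G$ in the sense of [2]. Its transfer function satisfies $\operatorname{Ind}_{\rm CM}(\mathbb G)=\operatorname{Ind}_{\rm CM}(vG)$.*

*Proof.* The matrix $v(\Phi)$ is nonsingular and all $E\Phi^j$ are symmetric. So the displayed pencil is symmetric and irreducible. The difference
$$\widetilde P-P=B^T\big(v(\Phi)-v(\lambda)I\big)(\lambda I-\Phi)^{-1}v(\Phi)^{-1}E^{-1}B$$
is a polynomial of degree less than $m$. At each root of $v$, $\widetilde P$ agrees with $G$ and so is nonsingular. Hence $\det\widetilde L_v=\gamma\det\widetilde P$ with $\gamma\ne0$.

The transfer function $\mathbb G=\widetilde L_v+\mathbf v\mathbf v^T\otimes\widetilde G$ satisfies $\mathbb G\Lambda=\mathbf v\otimes G$. Let the columns of $N$ be a constant basis of $\ker\mathbf v^T$, and put $T:=[\Lambda\ \ N]$ and $D:=N^T\widetilde L_vN$. Then $\det T$ is a nonzero constant times $v$, and
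$$T^T\widetilde L_vT=\operatorname{diag}(v\widetilde P,D),\qquad T^T\mathbb GT=\operatorname{diag}(vG,D).$$
It follows that $\det D$ is a nonzero constant times $v^n$, and that $\det\mathbb G=\gamma\det G$.

Away from the roots of $v$, the second identity makes $\mathbb G$ locally equivalent to $\operatorname{diag}(I,G)$. At the roots of $v$, both matrices are finite and nonsingular. So they have the same Smith–McMillan form. Condition (b) holds because $\lambda^{-1}\mathbb G$ and $\lambda^{-m}G$ are both biproper.

By (5.1), $\operatorname{Ind}_{\rm CM}(\mathbb G)=\operatorname{sig}(Ev(\Phi))$. The strictly proper part of $vG$ has the minimal symmetric realization $B^T((\lambda E-A)v(\Phi)^{-1})^{-1}B$. Since $Ev(\Phi)^{-1}$ is congruent to $Ev(\Phi)$, the two indices agree. ∎

**Example 5.3.** Let $G=\lambda^2+1+\frac1{\lambda-1}+\frac1{\lambda+1}$ and $v=\lambda$. Theorem 5.2 gives
$$\left[\begin{array}{cc|cc}\lambda&1&1&1\\1&-\lambda&0&0\\ \hline1&0&1-\lambda&0\\1&0&0&1+\lambda\end{array}\right].$$
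Here $\operatorname{Ind}_{\rm CM}(\mathbb G)=0$, whereas $\operatorname{Ind}_{\rm CM}(G)=2$. By Theorem 5.1, this pencil is not a Rosenbrock strong linearization of $G$. Thus Definition 2.1 is strictly stronger than the definition in [2], although the two are described as equivalent in [8].

**Conclusion.** The constant borders of any template are the factorizations of its multiplier within its recovery spaces, and the structured ones are the solutions of $b^\sharp b=v$. For generic Hermitian and symmetric data, the multiplier also governs arbitrary borders. This accounts for the parity of $h$ in [8], and shows that the restriction on $A_m$ for even degree is shared by all structured constant borders. We have not treated arbitrary borders when $P$ has multiple eigenvalues, or for the other six structures.

## Appendix A. The proof of Lemma 3.1

Reading off composition factors from the determinants of a pencil in all sizes is an idea from the theory of free loci [14, 17]. We need only the following classical fact: in characteristic zero, two finite-dimensional modules with the same trace function have the same composition factors, with multiplicities [18, Theorem 7.19].

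*Proof.* Write $A_j=\xi_jI+\Delta_j$ for $j\ge0$. By (2.2), the quotient
$$\det\Big(I+\sum X_j\otimes\Delta_j\Big)\Big/\det\Big(I+\sum t_j\Delta_j\Big)$$
does not depend on $\lambda$. Choose $\lambda_0\in\mathbb C$ with $p(\lambda_0)\ne0$, so that $F(\lambda_0)$ is nonsingular. Put
$$X_j':=X_j\oplus t_j(\lambda_0),\qquad X_j'':=X_j(\lambda_0)\oplus t_j .$$
Then $\det(I+\sum X_j'\otimes\Delta_j)=\det(I+\sum X_j''\otimes\Delta_j)$ for all $\Delta_j$ of all sizes. Scaling the $\Delta_j$ shows that the two sums have the same characteristic polynomial. So their powers have the same traces.

Given $j_1,\dots,j_k$, take $n=k$ and $\Delta_j=\sum_{i:\,j_i=j}e_ie_{i+1}^T$, with indices modulo $k$. The traces of the $k$th powers give
$$k\operatorname{tr}(X'_{j_1}\cdots X'_{j_k})=k\operatorname{tr}(X''_{j_1}\cdots X''_{j_k}).$$
Hence the modules defined by $X'$ and $X''$ have the same composition factors.

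Since $t_1=\lambda t_0$, one of $t_0,t_1$ is nonconstant, and so is not an eigenvalue of a constant matrix. Therefore $\chi$ does not occur in a module defined by constant matrices. It occurs exactly once in $X''$, and so exactly once in $X$. ∎

## Appendix B. The proof of Lemma 4.11

We follow the method of Harris [13], who shows that such a Galois group equals the monodromy group of the associated covering.

*Proof.* The indeterminates in $A$, $E$ and $B$ do not affect the group. The base of the covering is the set of simple complex symmetric $P$ with no eigenvalue at a root of $v$. The fibre over $P$ consists of the pairs $(\mu,\theta)$ with $\det P(\mu)=0$ and $\theta^2=v(\mu)$. Monodromy acts on the fibre by signed permutations.

Consider the triples $(P,\mu_1,\mu_2)$ with $\mu_1\ne\mu_2$ and both $P(\mu_i)$ singular. They are parametrized by $\mu_1,\mu_2$, the two singular symmetric matrices $P(\mu_i)$, and the quotient of $P$ on division by $(\lambda-\mu_1)(\lambda-\mu_2)$. The singular symmetric matrices form an irreducible variety, so these triples do too. Hence monodromy is doubly transitive on the eigenvalues.

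Take a diagonal $P$ as base point. Since $m\ge2$, we can exchange two roots of its first diagonal entry along a loop that fixes all other eigenvalues. A doubly transitive group containing a transposition is the full symmetric group.

Finally, $v$ has a root of odd multiplicity. Move one eigenvalue close to this root, once around it, and back along the same path, keeping the other eigenvalues fixed. This changes the sign of exactly one $\sqrt{v(\mu)}$. The conjugates of this element generate all sign changes. ∎

## References

1. M. Al-Ammari and F. Tisseur, *Hermitian matrix polynomials with real eigenvalues of definite type. Part I: Classification*, Linear Algebra Appl. 436 (2012).
2. A. Amparan, F. M. Dopico, S. Marcaida and I. Zaballa, *Strong linearizations of rational matrices*, SIAM J. Matrix Anal. Appl. 39 (2018).
3. A. Bist and N. Behera, *Structured linearizations of structured rational matrices*, arXiv:2602.21211.
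4. R. R. Bitmead and B. D. O. Anderson, *The matrix Cauchy index: properties and applications*, SIAM J. Appl. Math. 33 (1977).
5. M. I. Bueno, F. M. Dopico and S. Furtado, *Linearizations of Hermitian matrix polynomials preserving the sign characteristic*, SIAM J. Matrix Anal. Appl. 38 (2017).
6. M. I. Bueno, F. M. Dopico, S. Furtado and M. Rychnovsky, *Large vector spaces of block-symmetric strong linearizations of matrix polynomials*, Linear Algebra Appl. 477 (2015).
7. R. K. Das and R. Alam, *Affine spaces of strong linearizations for rational matrices and the recovery of eigenvectors and minimal bases*, Linear Algebra Appl. 569 (2019).
8. R. K. Das and R. Alam, *Structured strong linearizations of structured rational matrices*, arXiv:2008.00427.
9. R. K. Das and H. K. Pillai, *Unified framework for Fiedler-like strong linearizations of polynomial and rational matrices*, arXiv:2305.12533.
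10. F. M. Dopico, S. Marcaida and M. C. Quintana, *Strong linearizations of rational matrices with polynomial part expressed in an orthogonal basis*, arXiv:1806.10544.
11. F. M. Dopico, S. Marcaida, M. C. Quintana and P. Van Dooren, *Linearizations of matrix polynomials viewed as Rosenbrock's system matrices*, arXiv:2211.09056.
12. F. M. Dopico, M. C. Quintana and P. Van Dooren, *Strongly minimal self-conjugate linearizations for polynomial and rational matrices*, SIAM J. Matrix Anal. Appl. 43 (2022).
13. J. Harris, *Galois groups of enumerative problems*, Duke Math. J. 46 (1979).
14. J. W. Helton, I. Klep and J. Volčič, *Geometry of free loci and factorization of noncommutative polynomials*, Adv. Math. 331 (2018).
15. N. J. Higham, D. S. Mackey, N. Mackey and F. Tisseur, *Symmetric linearizations for matrix polynomials*, SIAM J. Matrix Anal. Appl. 29 (2006).
16. T. Kailath, *Linear Systems*, Prentice-Hall, 1980.
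17. I. Klep and J. Volčič, *Free loci of matrix pencils and domains of noncommutative rational functions*, Comment. Math. Helv. 92 (2017).
18. T. Y. Lam, *A First Course in Noncommutative Rings*, 2nd ed., Springer, 2001.
19. D. S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, *Vector spaces of linearizations for matrix polynomials*, SIAM J. Matrix Anal. Appl. 28 (2006).
20. D. S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, *Structured polynomial eigenvalue problems: good vibrations from good linearizations*, SIAM J. Matrix Anal. Appl. 28 (2006).
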